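\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[sort]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}

\begin{document}

\title{Online Apportionment by Pairwise Balances:\\ A Short Proof of the Optimal Deterministic Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online apportionment, $n$ parties take part in a sequence of elections, and their fractional shares in each election must be rounded to whole seats before the next one is held.
Cembrano, Correa, Griesbach, and Verdugo proved that a deterministic method can keep every party within $(n-1)/2$ seats of its cumulative share, that the inequality can be made strict for three parties, and that no smaller bound is possible when the votes are chosen adaptively.
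We give a short, self-contained proof of this theorem.
For the upper bound, we keep a balance in $[-1/2,1/2)$ for each pair of parties and round each election by transfers within pairs; this gives the strict inequality for every $n\geq 3$.
For the lower bound, we repeatedly hold an election between the two closest parties and track a sum of squares.

By a separate argument, we obtain a randomized method that, for votes fixed in advance, gives each party its exact share in expectation and always deviates by less than $\lfloor n/2\rfloor$.
This recovers the randomized theorem of the same authors for $n\leq 3$ and answers one of their questions for odd $n$.
\end{abstract}

\section{Introduction}

The \emph{apportionment} problem asks how to divide a whole number of seats among parties whose entitlements are fractional \citep{balinski}.
In a single election, every entitlement can be rounded up or down while preserving the size of the house.
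When elections are repeated, however, the rounding errors add up, and a method that does not know the future votes may be unable to make them cancel.

For instance, let parties $1$ and $2$ tie for one seat, and then let parties $3$ and $4$ tie for another.
If the two losers tie for a third seat, one of them ends with a cumulative entitlement of a full seat and has received nothing.
\citet{cembrano} determined how far this effect can be pushed.
Their main theorem states that, with $n$ parties, the smallest deviation between cumulative seats and cumulative entitlements that a deterministic online method can guarantee is exactly $(n-1)/2$, and that for three parties the deviation can be kept strictly below one.

Their proof has three parts.
The upper bound comes from a minimal counterexample to a family of inequalities on the averages of the largest, and of the smallest, errors of a greedy method.
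Strictness for three parties requires a further study of the equality case.
The lower bound is an induction from $n$ to $n+2$ parties, whose step calls the smaller construction repeatedly and needs a second induction to show convergence.

\subsection{Our Contribution}

We prove the whole theorem, for any number of seats per election, from two lemmas that each concern only two parties at a time.
No outside result is used.

\paragraph{Deterministic methods.}
We write the error of each party as the sum of its $n-1$ balances with the other parties, and we let these balances decide the rounding.
Two fractional shares can be shifted against each other, in either direction, until one of them becomes an integer.
The two possible transfers are at most one unit apart, so one of them leaves the balance of that pair in $[-1/2,1/2)$.
This is the entire argument for the upper bound.
It does not sort the parties, it treats surpluses and deficits together, and the half-open interval gives strictness for all $n\geq 3$.

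For the lower bound, if all errors stay below $(n-1)/2$ by a fixed margin, then two of them are closer than one unit by a fixed margin.
An adaptively chosen election between these two parties raises the sum of the squared errors by a fixed amount, which cannot go on forever.
Both arguments appear in full in Section~\ref{sec:det}.
The guarantee of the greedy method follows from ours by convexity (Proposition~\ref{prop:greedy}).

\paragraph{Randomized methods.}
\citet{cembrano} also show, through eight cases of a flow problem, that for $n\leq 3$ a deviation below one is compatible with exact proportionality in expectation.
They ask whether their optimal deviation is compatible with it for larger $n$.
In Section~\ref{sec:rand}, we replace the case analysis by one exchange argument, which gives a deviation below $\lfloor n/2\rfloor$ for every $n\geq 2$ and every vote sequence fixed in advance.
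The answer is therefore positive for odd $n$; we leave even $n\geq 4$ open.
This section is not needed for the main theorem.

\subsection{Further Related Work}

With one seat per election, the model is the \emph{carpool problem} of \citet{fagin} with arbitrary shares, and there the value $(n-1)/2$ predates the work of \citet{cembrano}.
\citet{ajtai} proved this bound for the greedy rule when the participants of a ride have equal shares, and \citet{coppersmith} showed that it is the optimal online bound for arbitrary shares; see \citet{liu} for an overview.
\citet{mneimneh} extended the linear guarantee to several seats per step.
The analysis of the greedy method by \citet{cembrano} adapts that of \citet{adler}, and sums of the largest errors also drive the recent analysis of greedy edge orientation by \citet{bansal}.

The ingredients of our proof have clear precedents.
Expressing errors through pairwise balances goes back to \citet{ajtai}, who use a weighted directed graph to analyze the greedy rule.
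Closest to our method is their \emph{local greedy} rule, which keeps one counter per pair but applies only to two-person rides.
\citet{naor} describes how a cyclic tie-breaking order improves that rule, much as a cycle gives strictness here.
Invariant sets built from sums of the available moves also appear in the balancing games of \citet{barany}.
The transfer between two fractional entries is the basic step of pivotal sampling, dependent rounding, and pipage rounding \citep{deville,srinivasan,ageev}.
What we add is the observation that each such transfer can be charged to a single balance, so that the two-party argument handles all elections with no loss in the constant.

For the lower bound we claim no new ingredient.
The two-party election is the \emph{splitter} of \citet{cembrano}.
We insert it into the pigeonhole and sum-of-squares argument that \citet{ajtai} used for edge orientation, as recounted by \citet[Section~1.2]{bansal}, and this removes the recursion.

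Finally, our randomized method follows \citet{cembrano} in computing the distribution of past allocations and sampling conditionally on the realized one.
Its analysis reduces to the moves of greedy edge orientation, for which linear bounds are known \citep{ajtai}; we prove the bound that we need.

\section{Instances, Axioms, and Online Methods}\label{sec:prelims}

We use the model of \citet{cembrano}.
The set of parties is $[n]=\{1,\ldots,n\}$, and $e_1,\ldots,e_n$ are the unit vectors of $\RR^n$.
A \emph{vote vector} is a vector $v\in[0,1)^n$ whose entries sum to an integer, the number of seats at stake.\footnote{Integer parts of entitlements are handed out directly and cause no error. With a single party there is nothing left to round and the main theorem is trivial, so we assume $n\geq 2$ throughout.}
Its set of \emph{feasible allocations} is
\[
    F(v)=\Big\{a\in\{0,1\}^n:\ \sum_{i=1}^n a_i=\sum_{i=1}^n v_i,\ \text{ and } a_i=0 \text{ whenever } v_i=0\Big\}.
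\]
An \emph{$n$-dimensional instance} is a sequence $(v^t)_{t\in\NN}$ of vote vectors; the number of seats may vary with $t$.
Given allocations $a^t\in F(v^t)$, we write
\[
    V^t=\sum_{k=1}^t v^k,\qquad A^t=\sum_{k=1}^t a^k,\qquad s^t=A^t-V^t,
\]
and we call $s^t_i$ the \emph{surplus} of party $i$.
Thus $s^0=0$ and $s^t=s^{t-1}+a^t-v^t$.

A \emph{deterministic online apportionment method} chooses, in each step $t$, an allocation $a^t\in F(v^t)$ as a function of $V^{t-1}$, $A^{t-1}$, and $v^t$.
It is \emph{$\alpha$-proportional} on an instance if $|s^t_i|\leq\alpha$ for all $t$ and $i$, and \emph{strictly $\alpha$-proportional} if all these inequalities are strict.
It satisfies \emph{global quota} if $A^t_i\in\{\lfloor V^t_i\rfloor,\lceil V^t_i\rceil\}$ for all $t$ and $i$.
Since $A^t_i$ is an integer, this is the same as strict $1$-proportionality.

The model allows the votes to react to earlier allocations, and the lower bound of \citet[Theorem~1 and Lemma~3]{cembrano} is proved in this sense.
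To make this explicit, we call a rule that chooses $v^t$ from the outcome of the first $t-1$ steps an \emph{adaptive instance}.
Played against a given deterministic method, such a rule produces an ordinary instance.

\section{Deterministic Methods and the Optimal Deviation}\label{sec:det}

In this section, we prove Theorem~1 of \citet{cembrano}, with strictness extended from $n=3$ to all $n\geq 3$.

\begin{theorem}\label{thm:main}
Let $n\geq 2$.
Some deterministic online apportionment method is $\frac{n-1}{2}$-proportional on all $n$-dimensional instances, and strictly so if $n\geq 3$.
Conversely, there is an adaptive $n$-dimensional instance on which, for every $\varepsilon>0$, every such method fails to be $\big(\frac{n-1}{2}-\varepsilon\big)$-proportional.
\end{theorem}

Since $(n-1)/2>1$ exactly when $n\geq 4$, their characterization of global quota follows.

\begin{corollary}\label{cor:quota}
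A deterministic online method can guarantee global quota on all $n$-dimensional instances precisely when $n\leq 3$.
\end{corollary}

\paragraph{Rounding with pairwise balances.}
Fix a set $E$ that contains exactly one of $(i,j)$ and $(j,i)$ for every two distinct parties $i$ and $j$.
If $n\geq 3$, choose it to contain the cycle $(1,2),(2,3),\ldots,(n,1)$.
Define
\[
    Z=\Big\{\sum_{(i,j)\in E} b_{ij}\,(e_i-e_j):\ -\tfrac12\leq b_{ij}<\tfrac12\ \text{ for all }(i,j)\in E\Big\}.
\]
We call $b_{ij}$ the \emph{balance} of the pair, and think of it as the net amount that $i$ has received from $j$.
The next lemma says that the surplus vector never has to leave $Z$.

\begin{lemma}\label{lem:round}
For every $s\in Z$ and every vote vector $v$, there is $a\in F(v)$ with $s+a-v\in Z$.
\end{lemma}

\begin{proof}
Start with $x=v$ and with balances that represent $s$.
We make $x\in[0,1]^n$ integral while preserving its sum and keeping $s+x-v$ represented by balances in $[-\frac12,\frac12)$.

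If $x$ has a fractional entry, then it has two, because its sum is an integer.
Call them $x_i$ and $x_j$, with $(i,j)\in E$, and let
\[
    p=\min\{1-x_i,\,x_j\},\qquad q=\min\{x_i,\,1-x_j\}.
\]
Then $p+q\leq(1-x_i)+x_i=1$.
Hence, if $b_{ij}+p\geq\frac12$, we have $b_{ij}-q\geq-\frac12$.
We can therefore choose $\delta\in\{p,-q\}$ with $b_{ij}+\delta\in[-\frac12,\frac12)$.
Add $\delta(e_i-e_j)$ to $x$, and add $\delta$ to $b_{ij}$.

By the definition of $p$ and $q$, the vector $x$ stays in $[0,1]^n$ and at least one of $x_i,x_j$ becomes an integer.
Integer entries, including the zeros of $v$, are never changed.
Repeating this transfer thus ends with $x\in F(v)$, and we take $a=x$.
\end{proof}

For example, take three parties, zero balances, and $v=(0.7,0.7,0.6)$.
The pair $(1,2)$ uses $\delta=0.3$ and reaches $x=(1,0.4,0.6)$.
For the pair $(2,3)$, the transfer $p=0.6$ is too large, so it uses $\delta=-0.4$ and reaches $a=(1,0,1)$.

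\paragraph{Construction of the hard instance.}
In each step, take two parties whose surpluses are closest, and write these surpluses as $m+d/2$ and $m-d/2$ with $d\geq 0$.
If $d<1$, give them the votes $(1+d)/2$ and $(1-d)/2$, respectively, and give no votes to the others.
If $d\geq 1$, use any fixed vote vector.

\begin{lemma}\label{lem:hard}
On this adaptive instance, no method is $\alpha$-proportional for any $\alpha<(n-1)/2$.
\end{lemma}

\begin{proof}
Suppose that all $n$ surpluses stay in $[-\alpha,\alpha]$.
Then, in every step, $d\leq\rho$, where $\rho=2\alpha/(n-1)<1$.
Subtracting the votes brings both chosen parties to $m-\frac12$, and one of them must receive the seat.
Whichever it is, the two surpluses change from $m\pm\frac d2$ to $m\pm\frac12$, so the sum of their squares grows by $(1-d^2)/2$.
The other surpluses do not change.
Therefore
\[
    t\cdot\frac{1-\rho^2}{2}\ \leq\ \sum_{i=1}^n (s^t_i)^2\ \leq\ n\alpha^2\qquad\text{for every } t\in\NN,
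\]
which fails for large $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let the method choose the lexicographically first $a^t\in F(v^t)$ for which $s^t\in Z$.
This choice depends only on $A^{t-1}-V^{t-1}$ and $v^t$, and it is always possible by Lemma~\ref{lem:round}, since $s^0=0\in Z$.
For $s\in Z$ and $k\in[n]$, the surplus
\[
    s_k=\sum_{j:(k,j)\in E}b_{kj}+\sum_{i:(i,k)\in E}(-b_{ik})
\]
consists of $n-1$ terms in $[-\frac12,\frac12]$, so $|s_k|\leq(n-1)/2$.
The terms of the first sum are smaller than $\frac12$, and those of the second are larger than $-\frac12$.
If $n\geq 3$, the cycle in $E$ makes both sums nonempty, so $|s_k|<(n-1)/2$.
The converse is Lemma~\ref{lem:hard}.
\end{proof}

In the hard instance, the method only decides which of the two chosen parties gets which surplus.
Hence, under the convention of \citet{cembrano} that parties are renamed in order of surplus after each step, and with ties between closest pairs broken by rank, a single vote sequence defeats all methods.
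We also note that an implementation may store the balances and run the proof of Lemma~\ref{lem:round} directly, which gives the same guarantee with at most $n-1$ transfers per election.

\paragraph{Relation to the greedy method.}
The method analyzed by \citet{cembrano} gives the seats of step $t$ to the parties with the smallest values of $s^{t-1}_i-v^t_i$ among those with $v^t_i>0$.
Theorem~\ref{thm:main} does not need this \emph{greedy method}, but its guarantee is a consequence of Lemma~\ref{lem:round} as well.

\begin{proposition}\label{prop:greedy}
With any tie-breaking rule, the greedy method is $\frac{n-1}{2}$-proportional on all $n$-dimensional instances, and strictly so if $n\geq 3$.
\end{proposition}

The reason is that moving a seat to a party that the greedy method prefers brings two surpluses no further apart, and such a move cannot leave a convex set that is symmetric in the parties.
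The details are in Appendix~\ref{app:greedy}.

\section{Randomized Methods and Ex-ante Proportionality}\label{sec:rand}

We now consider instances that are fixed in advance and revealed one step at a time.
A \emph{randomized online apportionment method} draws $a^t\in F(v^t)$ from a distribution that depends on $v^1,\ldots,v^t$ and $A^{t-1}$.
It is \emph{ex-ante proportional} if $\EE[a^t]=v^t$ for every $t$.
The axioms of Section~\ref{sec:prelims} are required to hold with probability one.

\begin{theorem}\label{thm:rand}
Let $n\geq 2$.
Some randomized online apportionment method is ex-ante proportional and strictly $\lfloor n/2\rfloor$-proportional on every $n$-dimensional instance fixed in advance.
\end{theorem}

\paragraph{Construction of the method.}
In step $t$, let $\mu$ be the distribution of $A^{t-1}$, which has finite support and is determined by the earlier votes.
A \emph{plan} is a distribution over pairs $(A,a)$ with $a\in F(v^t)$, such that $A$ has distribution $\mu$ and $\EE[a]=v^t$.

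Plans exist.
Indeed, the vector $x$ in the proof of Lemma~\ref{lem:round} is a convex combination of $x+p(e_i-e_j)$ and $x-q(e_i-e_j)$.
By induction on the number of fractional entries, $v^t$ is the mean of a distribution on $F(v^t)$, and we may draw $a$ from it independently of $A$.

The plans thus form a nonempty polytope.
The method selects a plan that minimizes $\EE[\langle A,a\rangle]$, breaking ties by a fixed rule, and draws $a^t$ from this plan conditionally on $A=A^{t-1}$.
The pair $(A^{t-1},a^t)$ is then distributed according to the plan.
The purpose of the objective is to keep all possible outcomes close to each other.

\begin{lemma}\label{lem:spread}
Under this method, any two vectors $A,A'$ in the support of $A^t$ satisfy $|A_i-A'_i|\leq\lfloor n/2\rfloor$ for every $i\in[n]$.
\end{lemma}

The proof is given in Appendix~\ref{app:spread}.
Exchanging two seats between two outcomes shows that their difference $x$ changes only by moves $x\mapsto x+e_i-e_j$ with $x_i\leq x_j$.
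Starting from zero, such moves cannot create an entry larger than $\lfloor n/2\rfloor$.

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
The method is ex-ante proportional by the definition of a plan, so $\EE[A^t_i]=V^t_i$.
If $A^t_i$ is constant, it equals $V^t_i$.
Otherwise, $V^t_i$ lies strictly between the smallest and the largest value of $A^t_i$, and these differ by at most $\lfloor n/2\rfloor$ by Lemma~\ref{lem:spread}.
In both cases, $|A^t_i-V^t_i|<\lfloor n/2\rfloor$.
\end{proof}

\paragraph{Tightness and global quota.}
No randomized method is $\alpha$-proportional on all fixed instances for $\alpha<(n-1)/2$.
To see this, run the hard instance of Section~\ref{sec:det} along allocations that each have positive conditional probability.
By the proof of Lemma~\ref{lem:hard}, this yields a finite vote sequence on which the bound $\alpha$ is violated with positive probability.
Hence Theorem~\ref{thm:rand} is optimal for odd $n$, and global quota can be guaranteed together with ex-ante proportionality precisely when $n\leq 3$.
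The latter statement is Theorem~2 of \citet{cembrano}.\footnote{In their notation, a randomized method sees the earlier votes only through $V^{t-1}$. Ours has this form when $n\leq 3$. In that case $A^{t-1}-\lfloor V^{t-1}\rfloor$ is a $0/1$ vector whose sum and mean are determined by $V^{t-1}$. In dimension at most three, the $0/1$ vectors with a given sum are affinely independent, so $V^{t-1}$ determines $\mu$. For larger $n$, our method may use the individual earlier vote vectors.}

\section{Concluding Remarks}

The two halves of the proof give two readings of the constant $(n-1)/2$.
A party needs at most half a seat of credit with each of the other $n-1$ parties, and an adversary can keep pushing $n$ surpluses apart until consecutive ones are almost a full seat from each other.

For ex-ante proportional methods and even $n$, our results place the optimal deviation between $(n-1)/2$ and $n/2$.
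For $n=2$ the larger value is correct: on the votes $(\eta,1-\eta)$, the first party must receive the seat with positive probability, and its surplus is then $1-\eta$.
We do not know the optimal value for even $n\geq 4$.

\section*{Appendix}
\appendix

\section{Proofs Deferred from Section~\ref{sec:det}}

\subsection{Proof of Proposition~\ref{prop:greedy}}\label{app:greedy}

\begin{proof}
Let $K=Z$ if $n\geq 3$, and let $K=Z\cup(-Z)=\{(b,-b):|b|\leq\frac12\}$ if $n=2$.
The set $K$ is convex and contains $0$, and its elements obey the claimed bounds.
Lemma~\ref{lem:round} holds with $K$ in place of $Z$, because for $n=2$ the set $-Z$ arises from the other choice of $E$.

Moreover, $K$ is invariant under permutations of the coordinates.
This is clear for $n=2$.
For $n\geq 3$, every pair in $E$ lies on a directed cycle of $E$, since $E$ contains a cycle through all parties.
Raising the balances along a directed cycle by the same small amount keeps them below $\frac12$ and does not change the vector they represent.
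Thus $Z$ is also the set of vectors represented by balances in the open interval $(-\frac12,\frac12)$.
This description does not depend on the orientation of the pairs, so it is symmetric in the parties.

It remains to show that a greedy step stays in $K$.
Let $s\in K$, let $v$ be a vote vector, and let $g$ be the greedy allocation.
Among the allocations $a\in F(v)$ with $z=s+a-v\in K$, choose one that agrees with $g$ in the most coordinates.
If $a\neq g$, there are parties $i,j$ with $a_i=g_j=1$ and $a_j=g_i=0$.
Both have positive votes, so the greedy choice gives $s_j-v_j\leq s_i-v_i$, that is, $z_i-z_j\geq 1$.
Swapping these two coordinates shows that $z+(z_i-z_j)(e_j-e_i)\in K$, and convexity gives $z+e_j-e_i\in K$.
The feasible allocation $a+e_j-e_i$ then contradicts the choice of $a$.
Hence $s+g-v\in K$.
\end{proof}

\section{Proofs Deferred from Section~\ref{sec:rand}}

\subsection{Proof of Lemma~\ref{lem:spread}}\label{app:spread}

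Let $w_1>\cdots>w_n$ be the integers from $\lfloor n/2\rfloor$ down to $-\lfloor n/2\rfloor$, with zero omitted if $n$ is even.
Call $x\in\ZZ^n$ \emph{small} if
\begin{equation}\label{eq:small}
    \sum_{i\in S}x_i\leq w_1+\cdots+w_{|S|}\qquad\text{for every } S\subseteq[n].
\end{equation}
All right-hand sides are nonnegative, so the zero vector is small.

\begin{claim}\label{claim:move}
If $x$ is small, $i\neq j$, and $x_i\leq x_j$, then $x+e_i-e_j$ is small.
\end{claim}

\begin{proof}
Otherwise, by integrality, $x$ satisfies \eqref{eq:small} with equality for a set $S$ with $i\in S$ and $j\notin S$.
Comparing this equality with \eqref{eq:small} for $S\setminus\{i\}$ and for $S\cup\{j\}$ gives $x_i\geq w_{|S|}>w_{|S|+1}\geq x_j$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
We show by induction on $t$ that the difference of any two vectors in the support of $A^t$ is small.
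The lemma follows by applying \eqref{eq:small} with $S=\{i\}$ to $A-A'$ and to $A'-A$.
For $t=0$, the only difference is zero.

Let $(A,a)$ and $(A',a')$ be in the support of the plan of step $t$, so that $x=A-A'$ is small by induction.
Since $a$ and $a'$ have the same sum, $a-a'$ is a sum of vectors $e_i-e_j$ over disjoint pairs $(i,j)$ with $a_i=a'_j=1$ and $a_j=a'_i=0$.
Fix one such pair.
For a sufficiently small $\eta>0$, move probability $\eta$
\[
    \text{from } (A,a) \text{ to } (A,\,a-e_i+e_j)\qquad\text{and}\qquad\text{from } (A',a') \text{ to } (A',\,a'+e_i-e_j).
\]
Both new allocations are feasible, because $i$ and $j$ have positive votes.
The distribution of the first component and the mean of the second are unchanged, so we obtain another plan.
The objective changes by $\eta(A_j-A_i+A'_i-A'_j)=\eta(x_j-x_i)$, and minimality gives $x_i\leq x_j$.

As the pairs are disjoint, we can apply Claim~\ref{claim:move} to them one after another.
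It follows that $x+(a-a')=(A+a)-(A'+a')$ is small, which completes the induction.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Adler et~al.(2003)]{adler}
M.~Adler, P.~Berenbrink, T.~Friedetzky, L.~A. Goldberg, P.~Goldberg, and M.~Paterson.
A proportionate fair scheduling rule with good worst-case performance.
In \emph{Proceedings of SPAA}, 2003.

\bibitem[Ageev and Sviridenko(2004)]{ageev}
A.~A. Ageev and M.~I. Sviridenko.
Pipage rounding: A new method of constructing algorithms with proven performance guarantee.
\emph{Journal of Combinatorial Optimization}, 8(3):307--328, 2004.

\bibitem[Ajtai et~al.(1998)]{ajtai}
M.~Ajtai, J.~Aspnes, M.~Naor, Y.~Rabani, L.~J. Schulman, and O.~Waarts.
Fairness in scheduling.
\emph{Journal of Algorithms}, 29(2):306--357, 1998.

\bibitem[Balinski and Young(2010)]{balinski}
M.~L. Balinski and H.~P. Young.
\emph{Fair Representation: Meeting the Ideal of One Man, One Vote}.
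Brookings Institution Press, 2010.

\bibitem[Bansal et~al.(2026)]{bansal}
N.~Bansal, M.~Prabhu, S.~Singla, and S.~M. Sundaram.
The cube-root phenomenon in online carpooling.
arXiv:2609.21348, 2026.

\bibitem[B\'ar\'any(1979)]{barany}
I.~B\'ar\'any.
On a class of balancing games.
\emph{Journal of Combinatorial Theory, Series A}, 26(2):115--126, 1979.

\bibitem[Cembrano et~al.(2025)]{cembrano}
J.~Cembrano, J.~Correa, S.~M. Griesbach, and V.~Verdugo.
Online proportional apportionment.
arXiv:2510.14752, 2025.

\bibitem[Coppersmith et~al.(2011)]{coppersmith}
D.~Coppersmith, T.~J. Nowicki, G.~A. Paleologo, C.~Tresser, and C.~W. Wu.
The optimality of the online greedy algorithm in carpool and chairman assignment problems.
\emph{ACM Transactions on Algorithms}, 7(3):37:1--37:22, 2011.

\bibitem[Deville and Till\'e(1998)]{deville}
J.-C. Deville and Y.~Till\'e.
Unequal probability sampling without replacement through a splitting method.
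\emph{Biometrika}, 85(1):89--101, 1998.

\bibitem[Fagin and Williams(1983)]{fagin}
R.~Fagin and J.~H. Williams.
A fair carpool scheduling algorithm.
\emph{IBM Journal of Research and Development}, 27(2):133--139, 1983.

\bibitem[Liu and Reis(2026)]{liu}
S.~Liu and V.~Reis.
Weighted chairman assignment and flow-time scheduling.
In \emph{Proceedings of ITCS}, 2026. arXiv:2511.18546.

\bibitem[Mneimneh and Farhat(2015)]{mneimneh}
S.~Mneimneh and S.~Farhat.
The offline carpool problem revisited.
In \emph{Proceedings of MFCS}, 2015.

\bibitem[Naor(n.d.)]{naor}
M.~Naor.
Fairness in carpooling: Answer and references.
\url{https://www.wisdom.weizmann.ac.il/~naor/PUZZLES/carpool_sol.html}.

\bibitem[Srinivasan(2001)]{srinivasan}
A.~Srinivasan.
Distributions on level-sets with applications to approximation algorithms.
In \emph{Proceedings of FOCS}, 2001.

\end{thebibliography}

\end{document}
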